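# Mean-square separability of optimal value functions without a decaying sensitivity assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable approximations of optimal value functions are usually derived from an assumed decay of sensitivity between distant subsystems. We show that, for independent random initial states, such a decay can be forced by the graph alone. We assume only that one subsystem has a bounded effect on the value, and that two parts of the network interact at most in proportion to the number of edges between them. On every planar graph of bounded degree with $s$ nodes, the value function is then a sum of functions of at most $r$ subsystems, up to a mean-square error $O(s/\log\log r)$. The error per node tends to zero whenever the graph can be recursively bisected so that blocks of $r$ nodes have $o(\sqrt{r\log\log r})$ boundary edges. This threshold is sharp, and the conclusion fails on the cubic lattice. For semiconcave value functions on chains and uniformly distributed states, the gradient localizes as well. The hypotheses are verified for discounted problems with bounded Lipschitz data and a uniformly Lipschitz value function, and for undiscounted Allen–Cahn lattices.

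## I. Introduction

The optimal value function $V$ of a network of $s$ controlled subsystems depends on all their states, so its computation is subject to the curse of dimensionality. Sperl, Saluzzi, Grüne, and Kalise [1], [2] showed that $V$ is close to a sum of low-dimensional functions if the sensitivity between two subsystems decays with their graph distance. They left open under which conditions this decay holds in continuous time, and how it depends on the graph.

Decay is known for linear quadratic problems [3], [4], and for nonlinear programs near solutions satisfying uniform second-order and regularity conditions [5]. For decoupled nonlinear dynamics with quadratic costs, it is known for perturbations of the zero solution [6]. For random decision networks with finitely many actions, it has been obtained under weak coupling [7]. These results do not cover strongly coupled nonconvex problems on a whole hypercube. There, distant subsystems can switch together between competing optimal solutions, and pointwise decay is false even on a chain (Remark 17).

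The main contribution of this paper is to show that on low-dimensional graphs such collective effects are negligible on average. We suppose that the degree is bounded, that the initial substates are independent, and that $V$ has *bounded interactions* (Assumption 1). This property involves no decay, convexity, or small coupling. The graph enters through a *cut profile* $\varphi$, where $\varphi(r)$ bounds the number of edges leaving a block of $r$ nodes in a recursive bisection. We prove the following.

1. If $\varphi(r)=o(\sqrt{r\log\log r})$, then for every $\varepsilon>0$ there is a separable approximation of $V$ with mean-square error at most $\varepsilon s$ and order independent of $s$ (Theorem 6). This includes all planar graphs. For Lipschitz $V$, a neural network with $O(s)$ neurons attains this error.
2. If $\varphi(r)=o(\log\log r)$, $V$ is Lipschitz and semiconcave, and the states are uniformly distributed, then $\nabla V$ is approximately determined by nearby states, on average over the nodes. This holds even if all other states are chosen adversarially (Theorem 10).
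3. The first statement fails for $\varphi(r)=O(\sqrt{r\log\log r})$ and on the cubic lattice, even if the order may grow like $c\sqrt s$. The rate $1/\log\log r$ is optimal in the class of graphs with $\varphi(r)=O(\sqrt r)$ (Theorem 15).

The variance of $V$ is $O(s)$, and it has this order already for identical uncoupled subsystems. Whenever it has this order, statement 1 says that local terms explain an arbitrarily large fraction of it. In contrast to [1], [2], we do not bound the error uniformly on the hypercube.

The underlying idea is that the initial state acts like a random field in statistical mechanics. Imry and Ma [8] predicted that a random field destroys long-range order in dimensions one and two, and Aizenman and Wehr [9] proved this. Doubly logarithmic rates were obtained in [10] for the Ising model and in [11] for general spin systems on $\mathbb Z^2$. From this literature we take the comparison of bulk fluctuations with boundary costs over many scales. The general results in [9], [11] control spatial averages of first derivatives with prescribed weights. For separability we must instead control interactions of all orders, and for the gradient we must exclude cancellations between nodes. Our lattice counterexample adapts the arguments of [12], [13].

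*Notation.* We write $[s]=\{1,\dots,s\}$. The Euclidean norm is $|\cdot|$, and $\|x\|_1=\sum_j|x_j|$ is the sum over the substates. For $A\subset[s]$, the vector $x_A$ collects the substates in $A$, and $\partial A$ is the set of edges with exactly one end in $A$. The positive constants $c,C$ may change from line to line and never depend on $s$.

Section II describes the setting. Sections III and IV treat the value function and its gradient. Section V derives the assumptions for two classes of problems, and Section VI contains the counterexamples.

## II. Preliminaries

### A. Optimal Control Problem

Let $\mathcal G$ be an undirected graph on $[s]$ with degrees at most $\Delta$. Directed networks are included by forgetting the orientation. Let $\mathcal B_l(j)$ be the ball of radius $l$ around $j$, and let $\mathcal N_j=\mathcal B_1(j)$. Subsystem $j$ has a state $x_j\in\mathbb R^{n_j}$ with $1\le n_j\le\bar n$ and a control $u_j\in U_j$. As in [1], we consider the optimal control problem (OCP)

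$$
\begin{aligned}
\min_u\; &J(x,u)=\int_0^\infty e^{-\delta t}\sum_{j=1}^s\ell_j\big(x_{\mathcal N_j}(t),u_{\mathcal N_j}(t)\big)\,dt,\\
\text{s.t. }\;&\dot x_j(t)=f_j\big(x_{\mathcal N_j}(t),u_{\mathcal N_j}(t)\big),\qquad x(0)=x .
\end{aligned}\tag{1}
$$

We also allow its discrete-time counterpart, in which $f_j$ gives $x_j(k+1)$ and stage $k$ has weight $(1+\delta)^{-(k+1)}$. The optimal value function $V(x)=\inf_uJ(x,u)$ is studied on $\Omega=[-a,a]^n$, where $n=\sum_jn_j$.

**Definition 1** (cf. [1]). A function on $\Omega$ is *$d$-separable* if it is a sum of at most $n$ functions, each depending on at most $d$ scalar coordinates.

**Definition 2.** Let $h=\lceil\log_2s\rceil$. A nondecreasing function $\varphi\colon[1,\infty)\to[1,\infty)$ is a *cut profile* of $\mathcal G$ if there are partitions $\mathcal P_0,\dots,\mathcal P_h=\{[s]\}$ of $[s]$ such that every block of $\mathcal P_k$, $k\geq 1$, is a union of at most two blocks of $\mathcal P_{k-1}$, and

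$$|B|\le2^k,\qquad|\partial B|\le\varphi(2^k)\qquad\text{for all }B\in\mathcal P_k,\ 0\le k\le h .$$

Chains and banded networks have a constant cut profile, as one sees by halving intervals. Further examples come from separator theorems. The next lemma is a version of the balanced decompositions of Bhatt and Leighton [14].

**Lemma 3.** *Let $0<\beta<1$. Suppose that every subgraph of $\mathcal G$ with $t$ nodes contains at most $c\,t^\beta$ nodes whose removal leaves components of size at most $2t/3$. Then $\mathcal G$ has the cut profile $Cr^\beta$, where $C$ depends only on $c,\beta,\Delta$.*

*Proof.* Consider a block $B$ with $t\ge2$ nodes. Order it by listing a separator first and then the remaining components, each ordered recursively. Every initial segment is joined to the rest of $B$ by at most $\Delta c\sum_{i\ge0}((2/3)^it)^\beta\le Ct^\beta$ edges.

Close the list to a circle, and weight each node by its number of edges in $\partial B$. The arcs of $\lfloor t/2\rfloor$ nodes have an average weight within $\Delta/2$ of $|\partial B|/2$. Consecutive arcs differ in weight by at most $\Delta$. Hence some arc has weight within $\Delta$ of $|\partial B|/2$, and we split $B$ into this arc and its complement. Singletons are left unchanged.

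The largest boundary $b_k$ in $\mathcal P_k$ thus satisfies $b_h=0$ and $b_{k-1}\le b_k/2+C2^{\beta k}$. Since $\beta<1$, it follows that $b_k\le C2^{\beta k}$. ∎

The hypothesis holds with $\beta=1/2$ for planar graphs [15] and for graphs excluding a fixed minor [16].

### B. Problem Formulation

We replace decaying sensitivity by the following bounds, which do not involve distances.

**Assumption 1.** The function $V$ is Borel measurable on $\Omega$, and there is $\Gamma>0$ such that for all $x,y\in\Omega$ and $A\subset[s]$

$$|V(x)-V(y)|\le\Gamma\quad\text{if }x,y\text{ differ in only one substate},\tag{A1}$$

$$\big|V(x)+V(y)-V(x_A,y_{A^c})-V(y_A,x_{A^c})\big|\le\Gamma\,|\partial A| .\tag{A2}$$

Inequality (A2) reflects that two trajectories can be cut along $\partial A$ and recombined at a bounded price per edge; see Section V.

Let $\mu$ be a probability measure on $\Omega$ under which the substates are independent, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Let $\mathbb E_A$ integrate out $x_A$. We use the Hoeffding decomposition [17]

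$$V=\sum_{S\subset[s]}V_S,\qquad V_S=\prod_{j\in S}(I-\mathbb E_j)\,\mathbb E_{S^c}V .$$

Its terms are orthogonal. Moreover, $\mathbb E_AV_S$ equals $V_S$ if $A\cap S=\emptyset$ and vanishes otherwise. The number $\|V_S\|^2$ is the unnormalized Sobol sensitivity index of the group $S$. By (A1),

$$\operatorname{Var}V\le\sum_S|S|\,\|V_S\|^2=\sum_j\|(I-\mathbb E_j)V\|^2\le\Gamma^2s/4 .\tag{2}$$

Thus a constant already has mean-square error $O(s)$. We ask on which graphs the error can be reduced to $\varepsilon s$ by a $d$-separable function with $d$ independent of $s$.

## III. Separable Approximation of the Optimal Value Function

For a partition $\mathcal Q$ of $[s]$ define

$$\Psi_{\mathcal Q}=\mathbb EV+\sum_{Q\in\mathcal Q}\big(\mathbb E[V\mid x_Q]-\mathbb EV\big),\qquad W_Q=(I-\mathbb E_Q)(I-\mathbb E_{Q^c})V .$$

The difference $V-\Psi_{\mathcal Q}$ is the sum of those $V_S$ for which $S$ meets at least two parts. The function $W_Q$ is the sum of those $V_S$ for which $S$ meets both $Q$ and $Q^c$. It is also an average of the mixed differences in (A2). Therefore

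$$\|V-\Psi_{\mathcal Q}\|^2\le\frac12\sum_{Q\in\mathcal Q}\|W_Q\|^2,\qquad|W_Q|\le\Gamma|\partial Q| .\tag{3}$$

Given a cut profile, let $\mathcal Q_k$ consist of the connected components of the blocks of $\mathcal P_k$. We call them *clusters*. These partitions are again nested, and

$$|\mathcal P_k|\le2s/2^k,\qquad\sum_{Q\in\mathcal Q_k,\,Q\subset B}|\partial Q|=|\partial B|\quad\text{for }B\in\mathcal P_k .\tag{4}$$

On planar graphs, (3) and (4) give an error $O(s)$ at every scale, which is no better than (2). Two observations yield the improvement. The first is that a sum of many small independent terms can be close to a bounded function only if its standard deviation is far below the bound.

**Lemma 4.** *Let $g_1,\dots,g_m$ be independent centered random variables with $|g_i|\le\beta$. Let $W$ be a random variable with $|W|\le H$, and set $R=W-\sum_ig_i$. Then for all $\lambda>0$*

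$$\sum_i\mathbb Eg_i^2\le\lambda\beta^2+\frac2\lambda\big(H^2+e^\lambda\,\mathbb ER^2\big).$$

*Proof.* Let $v=\sum_i\mathbb Eg_i^2$. We may assume $v>\lambda\beta^2$. Put $\theta=\sqrt{\lambda/v}$ and $\rho=\prod_i(1+\theta g_i)$. Then $\rho\ge0$, $\mathbb E\rho=1$, and $\mathbb E\rho^2\le e^{\theta^2v}=e^\lambda$. Hence

$$\sqrt{\lambda v}=\theta v=\mathbb E\Big[\rho\sum_ig_i\Big]=\mathbb E[\rho W]-\mathbb E[\rho R]\le H+\big(e^\lambda\,\mathbb ER^2\big)^{1/2}.$$

Squaring proves the claim. ∎

The second observation is that a bounded monotone quantity is nearly constant between some two well-separated scales. For an integer $q\ge8$ we set

$$\lambda=\tfrac12\log q\ge1,\qquad p=\lceil4\lambda\rceil .\tag{5}$$

**Lemma 5.** *If $T_0\ge\dots\ge T_q\ge0$, then some $k\in\{p,\dots,q\}$ satisfies $e^\lambda(T_{k-p}-T_k)\le6T_0/\lambda$.*

*Proof.* We have $p\le5\lambda\le q$. The differences for $k=p,2p,\dots$ sum to at most $T_0$, and there are $\lfloor q/p\rfloor\ge e^{2\lambda}/(10\lambda)$ of them. It remains to use $10\lambda^2e^{-\lambda}\le6$. ∎

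We can now prove the main result.

**Theorem 6.** *Let Assumption 1 hold, let the substates be independent, and let $\varphi$ be a cut profile of $\mathcal G$. For an integer $r\ge16$ set*

$$\kappa(r)=\sup_{1\le t\le r}\frac{\varphi(t)^2}{t},\qquad\varepsilon(r)=\min\Big\{\frac{2\varphi(r)^2}{r},\ \frac{C_0\,\kappa(r)}{\log\log r}\Big\},$$

*where $C_0$ is an absolute constant. Then there is a partition $\mathcal Q$ into connected sets of at most $r$ nodes such that the $\bar nr$-separable function $\Psi_{\mathcal Q}$ satisfies*

$$\|V-\Psi_{\mathcal Q}\|^2\le\Gamma^2\,\varepsilon(r)\,s .$$

*In particular, $\varepsilon(r)=O(1/r)$ on chains and $\varepsilon(r)=O(1/\log\log r)$ on planar graphs of bounded degree. Moreover, $\varepsilon(r)\to0$ whenever $\varphi(r)=o(\sqrt{r\log\log r})$.*

*Proof.* Normalize $\Gamma=1$, and write $\kappa=\kappa(r)\ge1$ and $q=\lfloor\log_2r\rfloor$. If $q\ge h$, then $\mathcal Q_h$ has error zero by (3). Otherwise, (3) and (4) bound the error of $\mathcal Q_q$ by $s\varphi(r)^2/2^q\le2s\varphi(r)^2/r$.

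It remains to find a partition satisfying the second bound. For $q<8$ this follows from (2). So let $8\le q<h$, and take $\lambda,p$ from (5).

*Step 1: choice of the scale.* Let $\nu_k(S)$ be the number of clusters of $\mathcal Q_k$ that meet $S$, and put

$$T_k=\sum_S\nu_k(S)\,\|V_S\|^2 .$$

This sequence is nonincreasing, and $T_0\le s/4$ by (2). Fix $k$ as in Lemma 5. The *children* of $Q\in\mathcal Q_k$ are the clusters $Q'\in\mathcal Q_{k-p}$ contained in it. Write

$$W_Q=\sum_{Q'}g_{Q'}+R_Q,\qquad g_{Q'}=\mathbb E_{Q\setminus Q'}W_Q .$$

The function $g_{Q'}$ collects the terms of $W_Q$ with $\emptyset\ne S\cap Q\subset Q'$. The remainder $R_Q$ collects those for which $S$ meets at least two children. In particular, the decomposition is orthogonal. A set $S$ occurs in at most $\nu_{k-p}(S)-\nu_k(S)$ remainders, so

$$e^\lambda\sum_{Q\in\mathcal Q_k}\|R_Q\|^2\le e^\lambda(T_{k-p}-T_k)\le\frac{3s}{2\lambda}.\tag{6}$$

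*Step 2: one cluster.* By (3) we have $|g_{Q'}|\le|\partial Q|$. We can also write

$$g_{Q'}=\mathbb E_{Q\setminus Q'}(I-\mathbb E_{Q'})(I-\mathbb E_{Q^c})V .$$

This is an average of mixed differences (A2) with $A=Q'$, whence $|g_{Q'}|\le|\partial Q'|\le\varphi(2^{k-p})$. Together,

$$|g_{Q'}|^2\le\beta_Q^2:=|\partial Q|\,\varphi(2^{k-p}).$$

For fixed $x_{Q^c}$, the functions $g_{Q'}$ are independent and centered. We apply Lemma 4 with $H=|\partial Q|$ and then integrate over $x_{Q^c}$. Since $\lambda\ge1$, this gives

$$\|W_Q\|^2=\sum_{Q'}\|g_{Q'}\|^2+\|R_Q\|^2\le\lambda\beta_Q^2+\frac2\lambda|\partial Q|^2+3e^\lambda\|R_Q\|^2 .\tag{7}$$

*Step 3: summation.* By (4), the definition of $\kappa$, and $2^{p/2}\ge\lambda^2$,

$$\sum_Q|\partial Q|^2\le2\kappa s,\qquad\sum_Q\beta_Q^2\le\frac{2s}{2^k}\,\varphi(2^k)\,\varphi(2^{k-p})\le\frac{2\kappa s}{\lambda^2}.$$

With (6) and (7) we obtain $\sum_Q\|W_Q\|^2\le11\kappa s/\lambda$. Since $\lambda\ge c\log\log r$, the claim follows from (3). ∎

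The approximation in [1] uses balls in the graph and sets all unused substates to zero. If these substates are averaged instead, its components become

$$\Psi_l^j=\mathbb E\big[V\mid x_i:\ i\in\mathcal B_l(j),\ i\ge j\big]-\mathbb E\big[V\mid x_i:\ i\in\mathcal B_l(j),\ i>j\big].$$

Define $\Psi^j_\infty$ in the same way with $[s]$ in place of $\mathcal B_l(j)$. Assumption 1 of [1] postulates that the local components approach the global ones. The averaged form of this statement is now a consequence of the graph structure.

**Corollary 7.** *In the setting of Theorem 6, for all $l\ge15$,*

$$\sum_{j=1}^s\|\Psi_\infty^j-\Psi_l^j\|^2=\Big\|V-\mathbb EV-\sum_{j=1}^s\Psi_l^j\Big\|^2\le\Gamma^2\varepsilon(l+1)\,s .$$

*Proof.* The function $\Psi_l^j$ is the sum of all $V_S$ with $\min S=j$ and $S\subset\mathcal B_l(j)$. Both expressions therefore equal the sum of $\|V_S\|^2$ over the nonempty $S\not\subset\mathcal B_l(\min S)$. No such $S$ lies in a connected set of at most $l+1$ nodes, so Theorem 6 applies. ∎

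**Corollary 8.** *In the setting of Theorem 6, let $\varphi(r)=o(\sqrt{r\log\log r})$ and let $V$ be $\Lambda$-Lipschitz in each coordinate. For every $\varepsilon>0$ there is $N=N(\varepsilon,\varphi,\Gamma,\Lambda,a,\bar n)$ such that a ReLU network with one hidden layer of at most $Ns$ neurons approximates $V$ with mean-square error at most $\varepsilon s$.*

*Proof.* Choose $r$ with $\Gamma^2\varepsilon(r)\le\varepsilon/4$. The functions $\mathbb E[V\mid x_Q]-\mathbb EV$ are centered and $\Lambda$-Lipschitz in each of at most $\bar nr$ coordinates. Hence they belong to a fixed compact set of continuous functions. By the universal approximation theorem, a fixed number $N$ of neurons approximates each of them uniformly within $\sqrt\varepsilon/2$. The errors in different clusters are independent. After adjusting the output bias, their sum has norm at most $\sqrt{\varepsilon s}/2$. ∎

## IV. Decaying Sensitivity of the Gradient

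Optimal feedback laws are computed from $\nabla V$, which Theorem 6 does not control. In this section $\mu$ is the uniform distribution on $\Omega$, and we add a standard regularity property of value functions. It allows kinks and nonunique optimal controls.

**Assumption 2.** There is $\Lambda>0$ such that $V$ is $\Lambda$-Lipschitz in each coordinate and $F(x)=\frac\Lambda2|x|^2-V(x)$ is convex on $\Omega$.

At interior points let $\partial V(x)=\Lambda x-\partial F(x)$ denote the superdifferential. The sensitivity of a cluster to the rest of the network is

$$D_Q(x_Q)=\sup\big\{|\xi_Q-\xi'_Q|^2:\ \xi\in\partial V(x_Q,y),\ \xi'\in\partial V(x_Q,y')\big\},$$

where $y,y'$ range over all interior values of $x_{Q^c}$. This function is measurable because the graph of $\partial V$ is $\sigma$-compact.

The sensitivity $\delta_{ij}(x)$ of [1] is the change of $\partial V/\partial x_i$ when $x_j$ is set to zero. Thus $\sum_{i\in Q}|\delta_{ij}(x)|^2\le D_Q(x_Q)$ for every $j\notin Q$, wherever these derivatives exist.

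The role of Lemma 4 is taken by a high-dimensional variant of Jensen's lemma, cf. [18, Lemma A.3]. Its proof uses the classical technique of touching by paraboloids.

**Lemma 9.** *Let $\mathcal F$ be the set of convex functions on $[-a,a]^m$ that are $M$-Lipschitz in each coordinate. Let $f\in\mathcal F$ and $0<t<a/(2M)$. Then there is a compact set $Z$ of interior points, of relative volume at least $(1-2tM/a)^m$, on which $f$ is differentiable and*

$$|\xi'-\nabla f(z)|^2\le\frac2t\big(\max(g-f)-\min(g-f)\big)\quad\text{for all }z\in Z,\ g\in\mathcal F,\ \xi'\in\partial g(z).$$

*Proof.* Let $\Omega'=[-a+2tM,a-2tM]^m$. Let $Z$ be the compact set of all maximizers of $f(w)-|w-v|^2/(2t)$ over $w\in[-a,a]^m$, as $v$ ranges over $\Omega'$. A maximizer $z$ satisfies $|z_i-v_i|\le tM$, since otherwise moving $z_i$ towards $v_i$ would increase the objective. So $z$ is interior. With $\xi=(z-v)/t$, maximality reads

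$$f(w)\le f(z)+\xi\cdot(w-z)+|w-z|^2/(2t).\tag{8}$$

Let $g\in\mathcal F$, $\xi'\in\partial g(z)$, and $H=\max(g-f)-\min(g-f)$. The point $w=z+t(\xi'-\xi)=v+t\xi'$ lies in the cube, and

$$\xi'\cdot(w-z)\le g(w)-g(z)\le H+f(w)-f(z).$$

By (8), this implies $\frac t2|\xi'-\xi|^2\le H$. The case $g=f$ shows that $\nabla f(z)$ exists and equals $\xi$. This proves the asserted inequality.

It also follows that $z\mapsto z-t\nabla f(z)$ maps $Z$ onto $\Omega'$. Take $z,z'\in Z$ with gradients $\xi,\xi'$. We combine (8) with $f(w)\ge f(z')+\xi'\cdot(w-z')$ at $w=z+t(\xi'-\xi)$ and obtain

$$f(z)-f(z')-\xi'\cdot(z-z')\ge\tfrac t2|\xi-\xi'|^2 .$$

Adding the inequality with $z$ and $z'$ exchanged gives $(\xi-\xi')\cdot(z-z')\ge t|\xi-\xi'|^2$. Hence the map is $1$-Lipschitz, and the volume of $Z$ is at least that of $\Omega'$. ∎

**Theorem 10.** *Let Assumptions 1 and 2 hold, let $\mu$ be uniform, and let $\varphi$ be a cut profile of $\mathcal G$. For every integer $r\ge16$ there is a partition $\mathcal Q$ into connected sets of at most $r$ nodes with*

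$$\frac1s\sum_{Q\in\mathcal Q}\mathbb ED_Q\le C\,\frac{\varphi(r)}{\log\log r},$$

*where $C$ depends only on $a,\bar n,\Gamma,\Lambda$. In particular, the bound tends to zero on chains and on networks of fixed bandwidth.*

*Proof.* We always have $D_Q\le4\Lambda^2\bar n|Q|$. If $\partial Q=\emptyset$, then (A2) gives $D_Q=0$ almost everywhere. As in Theorem 6, we may therefore assume $8\le q=\lfloor\log_2r\rfloor<h$ and use (5).

By definition, $D_{Q\cup Q'}\le D_Q+D_{Q'}$ for disjoint sets. So $T_k=\sum_{Q\in\mathcal Q_k}\mathbb ED_Q$ is nonincreasing, with $T_0\le Cs$. Fix $k$ as in Lemma 5. For $Q\in\mathcal Q_k$, let $Y_Q$ be the sum of $D_{Q'}$ over the clusters $Q'\in\mathcal Q_{k-p}$ contained in $Q$. These summands are independent, whence

$$D_Q\le Y_Q,\qquad\operatorname{Var}Y_Q\le C|Q|\,2^{k-p}.$$

The functions $F(\cdot,y)$ of $x_Q$ are convex and $M$-Lipschitz in each coordinate, with $M=\Lambda(1+a)$. By (A2), the difference of any two of them has oscillation at most $\Gamma|\partial Q|$. We apply Lemma 9 with

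$$f=F(\cdot,0),\qquad t=\frac{a\lambda}{4M\bar n2^k}.$$

Here $2tM/a\le1/2$, since $2^k\ge2^p\ge\lambda$. The dimension is at most $\bar n2^k$, and $1-\tau\ge e^{-2\tau}$ on $[0,1/2]$. We thus obtain an event $Z_Q$ of probability at least $e^{-\lambda}$ on which

$$D_Q\le8\Gamma|\partial Q|/t= C|\partial Q|\,2^k/\lambda .$$

Now average the identity $\mathbb EY_Q=D_Q+(Y_Q-D_Q)+(\mathbb EY_Q-Y_Q)$ over $Z_Q$. The Cauchy–Schwarz inequality yields

$$\mathbb ED_Q\le\mathbb EY_Q\le\frac{C|\partial Q|2^k}{\lambda}+e^\lambda\,\mathbb E[Y_Q-D_Q]+Ce^{\lambda/2}\sqrt{|Q|\,2^{k-p}} .$$

We sum over the clusters with $\partial Q\ne\emptyset$. By (4), the first terms contribute at most $Cs\varphi(r)/\lambda$. The second terms contribute at most $e^\lambda(T_{k-p}-T_k)\le Cs/\lambda$. Each block of $\mathcal P_k$ contains at most $\varphi(r)$ of these clusters, so the third terms contribute at most

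$$Cs\sqrt{\varphi(r)}\,e^{\lambda/2}2^{-p/2}\le Cs\varphi(r)/\lambda .$$

Since $\lambda\ge c\log\log r$, the proof is complete. ∎

## V. Verification of the Assumptions

### A. Discounted Problems

For discounted problems, a bound on the first-order sensitivities is enough.

**Proposition 11.** *Consider (1) in continuous or discrete time with $\delta>0$ and compact control sets. Let $X=\prod_jX_j\supset\Omega$ be compact, convex, and forward invariant under all controls. Suppose that on $X\times\prod_jU_j$ the functions $f_j,\ell_j$ are $L$-Lipschitz and $|x_j|,|f_j|,|\ell_j|\le L$. If*

$$|V(x)-V(y)|\le\Lambda\|x-y\|_1\quad\text{for all }x,y\in X,\tag{9}$$

*then Assumption 1 holds with $\Gamma=\max\{2a\sqrt{\bar n}\,\Lambda,\ 8L(1+\Lambda)/\delta\}$.*

*Proof.* Inequality (A1) follows from (9). Write $\ell=\sum_j\ell_j$. We first show that a Lipschitz path $z$ in $X$ with $\dot z=f(z,w)+\zeta$, where $w$ is a control, satisfies

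$$V(z(0))\le\int_0^\infty e^{-\delta t}\big(\ell(z,w)+\Lambda\|\zeta\|_1\big)\,dt .\tag{10}$$

Start the exact trajectory with control $w(t+\cdot)$ at $z(t)$. For almost every $t$, Gronwall's inequality shows that after time $\tau$ it is within $\tau\|\zeta(t)\|_1+o(\tau)$ of $z(t+\tau)$. The dynamic programming principle and (9) then give

$$\delta V(z(t))-\tfrac d{dt}V(z(t))\le\ell(z(t),w(t))+\Lambda\|\zeta(t)\|_1$$

almost everywhere. Integration proves (10). In discrete time, the analogous bound follows by iterating

$$(1+\delta)V(z(k))\le\ell(z(k),w(k))+\Lambda\|\zeta(k)\|_1+V(z(k+1)).$$

Now take trajectories from $x$ and $y$ with controls $u$ and $v$. Exchange their states and controls on $A^c$. This produces two paths in $X$, starting at $(x_A,y_{A^c})$ and $(y_A,x_{A^c})$.

At a node not incident to $\partial A$, both paths satisfy the dynamics and the sum of their running costs is unchanged. There are at most $2|\partial A|$ other nodes. At each of them, both defects are at most $2L$ and the sum of the running costs changes by at most $4L$. By (10),

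$$V(x_A,y_{A^c})+V(y_A,x_{A^c})\le J(x,u)+J(y,v)+8L(1+\Lambda)|\partial A|/\delta .$$

Taking infima gives one half of (A2). The other half follows by applying this to the exchanged pair of initial values. ∎

**Remark 12.** Condition (9) can be checked from the data. Suppose that for all $x,y\in X$ and every control $u$ there is a control $v$ such that the corresponding trajectories satisfy

$$\|x(t)-y(t)\|_1+\|u(t)-v(t)\|_1\le Ce^{\nu t}\|x-y\|_1$$

with fixed $C$ and $\nu<\delta$. In discrete time, replace $e^{\nu t}$ by $(1+\nu)^k$. Comparing the two costs gives (9) with $\Lambda$ independent of $s$. Thus any $\delta>0$ is allowed if the control can prevent deviations from growing. Without any controllability, $v=u$ and Gronwall's inequality give (9) for $\delta>L(\Delta+1)$.

### B. Undiscounted Reaction–Diffusion Networks

Let $\delta=0$, $\gamma\ge0$, and $U_j=\mathbb R^{n_j}$, and consider

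$$\dot x_j=g_j(x_{\mathcal N_j})-\gamma|x_j|^2x_j+u_j,\qquad\ell_j=|x_j|^2+|u_j|^2 .\tag{11}$$

**Proposition 13.** *Let $g_j\in C^2$ satisfy $g_j(0)=0$ and have first and second derivatives bounded by $L$. Suppose that $|\mathcal B_l(j)|\le L(1+l)^D$ for all $j,l$. Then Assumptions 1 and 2 hold for (11), with constants depending only on $a,\bar n,\gamma,L,D,\Delta$.*

*Proof.* Every absolutely continuous path is a trajectory for a suitable control. For a path starting in $\Omega$ put

$$J_j=\int_0^\infty|x_j|^2+|u_j|^2\,dt,\qquad E_j=\int_0^\infty|\dot x_j|^2+|x_j|^2+\gamma^2|x_j|^6\,dt .$$

The cross term in $\big|\dot x_j+\gamma|x_j|^2x_j\big|^2$ is the derivative of $\frac\gamma2|x_j|^4$. Together with (11), this gives

$$J_j\le C\sum_{i\in\mathcal N_j}E_i,\qquad E_j\le C+C\sum_{i\in\mathcal N_j}J_i .\tag{12}$$

We bound $E_j$ by the classical hole-filling argument. Take a trajectory with cost at most $V(x(0))+1$, fix $j$, and let $w_l=\sum_{i\in\mathcal B_l(j)}E_i$. Replace $x_i(t)$ by $e^{-t}x_i(0)$ for $i\in\mathcal B_l(j)$. This changes $J_i$ only for $i\in\mathcal B_{l+1}(j)$. Near-optimality and (12) imply

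$$w_l\le C|\mathcal B_l(j)|+C(w_{l+2}-w_l).$$

Hence $w_l\le\rho\,w_{l+2}+|\mathcal B_l(j)|$ with $\rho=C/(1+C)<1$. The sequence $w_l$ is bounded for fixed $s$, so iteration gives

$$E_j=w_0\le\sum_{k\ge0}\rho^k|\mathcal B_{2k}(j)|\le C .$$

Consequently $\sup_t|x_j(t)|\le C$ and $\int_0^\infty|u_j|^2dt\le C$.

Exchange two such trajectories on $A^c$. The sum of their local costs changes only at nodes incident to $\partial A$, and there by at most $C$, by (12). Letting both costs tend to their infima proves (A2).

Finally, let $x(0)+v\in\Omega$ and consider the paths $x(t)+\tau e^{-t}v$ for $|\tau|\le1$. Their substates remain bounded. The first two $\tau$-derivatives of the corresponding control $u_j(t)$ are therefore bounded by $Ce^{-t}|v_{\mathcal N_j}|$ and $Ce^{-t}|v_{\mathcal N_j}|^2$. So the first two $\tau$-derivatives of the cost are bounded by $C\|v\|_1$ and $C|v|^2$. Passing to the infimum gives

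$$V(x+v)-V(x)\le C\|v\|_1,\qquad V(x+v)+V(x-v)-2V(x)\le C|v|^2$$

whenever the arguments lie in $\Omega$. This proves (A1) and Assumption 2. ∎

**Remark 14.** Up to a scaling of the cost, (11) contains the heat and Allen–Cahn examples of [1], for any viscosity and any $a$. The constants depend on the mesh width, so uniformity in $s$ refers to growing domains at a fixed mesh width. Theorem 6 applies in one and two space dimensions, and Theorem 10 applies in one. The feedback associated with $V$ is $-\frac12\nabla V$. If cluster $Q$ instead uses $-\frac12\xi_Q$ with $\xi\in\partial V(x_Q,0)$, its squared error is at most $D_Q/4$. On a chain, the mean-square error per node of this decentralized feedback thus tends to zero as the clusters grow, uniformly in $s$.

## VI. Counterexamples

Let $n_j=a=\delta=1$, let $\mu$ be uniform, and let the states be constant in time. Each subsystem hosts boundedly many scalar inputs in $[-1,1]$, one of which is denoted by $u_j$. Some pairs of inputs in equal or adjacent subsystems are *linked*, with weights $K_{\alpha\beta}\ge0$. The running cost is $-\eta$ times the bracket in

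$$\Phi(x)=\max_u\Big(\sum_jx_ju_j-\sum_{\text{links }\{\alpha,\beta\}}K_{\alpha\beta}(1-u_\alpha u_\beta)\Big),\tag{13}$$

where $0<\eta\le1$. In both continuous and discrete time we have $V=-\eta\Phi$. The bracket is affine in each input, so it suffices to consider inputs $\pm1$.

The function $\Phi$ is convex and $1$-Lipschitz in each coordinate, so Assumption 2 holds. If the degrees and the numbers $\eta K_{\alpha\beta}$ are bounded, Proposition 11 gives Assumption 1 uniformly in $s$.

**Theorem 15.** *There is $c>0$ with the following property. For each row of the table there are OCPs with $s\to\infty$ that satisfy Assumptions 1 and 2, with $\Delta,\Gamma,\Lambda$ independent of $s$, such that the stated bound holds for uniform $\mu$ and every $d$-separable $\Psi$ with square-integrable components and $d\le c\sqrt s$.*

| | Graph | Lower bound on $\Vert V-\Psi\Vert^2$ |
|---|---|---|
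| (a) | cut profile $O(\sqrt{r\log\log r})$ | $c\,s$ |
| (b) | cut profile $O(\sqrt r)$ | $c\,s/\log\log s$ |
| (c) | cubic lattice | $c\,s$ |
| (d) | square lattice | $c\,s/(\log s)^3$ |

The components of $\Psi$ may overlap and need not be local in the graph. All four cases rest on the following criterion, in which $\Sigma=\sum_jx_j$.

**Lemma 16.** *There is $c_0>0$ such that the following holds for all large even $s$. Let $[s]=A_1\cup A_2$ with $|A_1|=|A_2|=s/2$, and suppose that*

$$\Phi=\Phi_1(x_{A_1})+\Phi_2(x_{A_2})+|\Sigma|+\mathcal E,\qquad\|\mathcal E\|\le c_0\sqrt s,$$

*with bounded $\Phi_1,\Phi_2$. Then $\|\Phi-\Psi\|\ge c_0\sqrt s$ for every $d$-separable $\Psi$ with square-integrable components and $d\le c_0\sqrt s$.*

*Proof.* Let $\chi=s^{-1}\sum_{i\in A_1,\,j\in A_2}x_ix_j$. By the central limit theorem and convergence of moments,

$$s^{-1/2}\,\mathbb E\big[|\Sigma|\chi\big]\to\tfrac14\mathbb E\big[|\zeta|(\zeta^2-\zeta'^2)\big]=\tfrac1{12}\mathbb E|\zeta|=:4c_0,$$

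where $\zeta,\zeta'$ are independent centered Gaussians of variance $1/3$.

Obtain $\chi'$ from $\chi$ by deleting all pairs $(i,j)$ that occur together in a component of $\Psi$. There are at most $sd^2$ of them, so $\|\chi-\chi'\|\le d/\sqrt s$. Moreover, $\|\chi'\|\le1$, and $\chi'$ is orthogonal to $\Psi,\Phi_1,\Phi_2$. Since $\|\Sigma\|\le\sqrt s$, for large $s$ we get

$$\|\Phi-\Psi\|\ge\mathbb E\big[(|\Sigma|+\mathcal E)\chi'\big]\ge3c_0\sqrt s-d-\|\mathcal E\|\ge c_0\sqrt s .\qquad∎$$

### A. Sharpness of the Threshold

*Proof of Theorem 15 (a), (b).* The graphs are variants of Leiserson's fat trees [19].

*Step 1: the network.* Let $s=2^h$. The dyadic subintervals of $[s]$ form a binary tree, in which the intervals of length $2^k$ have level $k$. Put $\theta_k=\log_2(k+2)$ in case (a) and $\theta_k=1$ in case (b). Let $m_k$ be the smallest power of two with $m_k^2\ge2^k\theta_k$. Then $m_0=1$ and $m_{k+1}/m_k\in\{1,2\}$. For a large constant $K$ set

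$$c_k=K\sqrt{2^k\log_2(k+2)} .$$

Give every interval of level $k$ the inputs $0,\dots,m_k-1$. The input of $\{j\}$ is $u_j$. Link input $\alpha$ of each interval of level $k+1$ to input $\alpha\bmod m_k$ of both its halves, with weight $c_k/m_{k+1}$. These weights are at most $K/\eta$, where $\eta=1$ in case (a) and $\eta^{-2}=\log_2(h+2)$ in case (b).

To assign the inputs to subsystems, cut each interval of level $k$ into $m_k$ pieces of length $l_k=2^k/m_k$. Place one input at the $\lceil l_k/2\rceil$-th node of each piece. Two subsystems are adjacent if they host linked inputs.

The numbers $l_k$ are nondecreasing powers of two. Since $2^k/\theta_k$ grows geometrically, each value occurs boundedly often. If $l_k\ge2$, a host $j$ of level $k$ satisfies $j\equiv l_k/2\pmod{l_k}$, and this determines $l_k$. So each subsystem hosts boundedly many inputs. As each input has at most four links, the degrees are bounded.

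An edge leaving an interval of level $k$ starts at a host of an input of level at least $k$. The interval contains at most $2m_k$ such hosts: they are multiples of $l_k/2$ if $l_k\ge2$, and otherwise the interval has only $m_k$ nodes. Its boundary is therefore at most $2\Delta m_k$, which gives the asserted cut profiles.

*Step 2: the value function.* For $0\le\alpha<m_h$, the inputs $\alpha\bmod m_k$ on all levels $k$ form a copy of the binary tree. The bracket in (13) is the average over these copies of the corresponding expression for the tree with weights $c_k$. Conversely, every choice of inputs on the tree can be used on all copies at once. Hence $\Phi$ equals the maximum for the tree.

For an interval $v$ of level $k$, define $z_v$ and $y_v$ recursively. On leaves, $z_{\{j\}}=x_j$. The number $y_v$ is the projection of $z_v$ onto $[-c_k,c_k]$. If $v$ has the halves $v',v''$, then $z_v=y_{v'}+y_{v''}$. For $\tau=\pm1$ we have

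$$\max_{u=\pm1}\big(z_vu-c_k(1-u\tau)\big)=(|z_v|-c_k)_++\tau y_v .$$

Eliminating the inputs from the leaves upwards therefore gives

$$\Phi=\Phi_1(x_{A_1})+\Phi_2(x_{A_2})+|z_{[s]}|,$$

where $A_1,A_2$ are the halves of $[s]$.

*Step 3: the projections are rarely active.* All $z_v,y_v$ are symmetric random variables, and $|y_v|\le|z_v|$. Induction gives $\mathbb E\cosh(tz_v)\le\exp(2^{k-1}t^2)$ on level $k$. Hence $\mathbb P(|z_v|>t)\le2\exp(-t^2/2^{k+1})$, and integration yields

$$\mathbb E(z_v-y_v)^2\le4\cdot2^k\exp(-c_k^2/2^{k+1})\le4\cdot2^k(k+2)^{-K^2/2}.$$

We have $\Sigma-z_{[s]}=\sum_{v\ne[s]}(z_v-y_v)$, and the terms on one level are independent and centered. Thus

$$\|\Sigma-z_{[s]}\|\le2\sqrt s\sum_{k\ge0}(k+2)^{-K^2/4}.$$

For large $K$, Lemma 16 applies and gives $\|V-\Psi\|^2\ge c\,\eta^2s$. ∎

### B. Square and Cubic Lattices

*Proof of Theorem 15 (c), (d).* Let $\mathcal G$ be the grid $\{1,\dots,2^h\}^D$ with $D\in\{2,3\}$. Each node has one input, and each edge is a link of weight $K=K_0/\eta$. Here $\eta=1$ for $D=3$, $\eta=h^{-3/2}$ for $D=2$, and $K_0$ is a large constant. Then $-\Phi$ is the ground state energy of a random field Ising model. Steps 1 and 2 adapt the sign flip of Ding and Zhuang [13] and the coarse graining of Fisher, Fröhlich, and Spencer [12] to free boundaries.

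*Step 1: bad nodes.* Let $x^A$ be $x$ with the signs reversed on $A$, and set $Z_A=\Phi(x^A)-\Phi(x)$. Call $A$ *admissible* if $|A|\le s/2$ and both $A$ and $A^c$ are connected. Call $j$ *bad* if $Z_A\ge2K|\partial A|$ for some admissible $A\ni j$.

We claim that every maximizer $u\in\{\pm1\}^s$ in (13) is constant on the nodes that are not bad. Suppose $u_i\ne u_j$. Remove the component of constant sign containing $i$, and let $A'$ be the remaining component containing $j$. Both $A'$ and its complement are connected, and $u$ changes sign across every edge of $\partial A'$. Let $A$ be the smaller of the two sets. Using the input $u^A$ at the state $x^A$ shows that $Z_A\ge2K|\partial A|$. So $i$ or $j$ is bad.

*Step 2: bad nodes are rare.* Given the coordinates outside $A\triangle A'$, the difference $Z_A-Z_{A'}$ has mean zero. Each coordinate changes it by at most $4$. The bounded differences inequality [20] yields

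$$\mathbb P(Z_A-Z_{A'}\ge t)\le\exp\big(-t^2/(8|A\triangle A'|)\big).\tag{14}$$

We use two standard facts about grids. First, a box $B$ with side lengths at most $l$ contains at least $c\,l^{-1}\min\{|B\cap A|,|B\setminus A|\}$ edges of $\partial A$. Second, if $A$ and $A^c$ are connected, then $\partial A$ is connected when edges on a common unit square count as adjacent [21, Lemma 1].

Fix $j$ and $b\ge1$, and let $A\ni j$ be admissible with $|\partial A|=b$. Let $A^{(k)}$ be the union of the dyadic cubes of side $2^k$ that are more than half filled by $A$. Then $A^{(0)}=A$ and $A^{(h)}=\emptyset$. The first fact, applied to single cubes, gives

$$|A^{(k)}\triangle A^{(k+1)}|\le C2^kb .$$

Applied to unions of two adjacent cubes, it shows that $A^{(k)}$ separates at most $N_k=\lfloor Cb\,2^{-k(D-1)}\rfloor$ pairs of adjacent cubes. If $N_k=0$, then $A^{(k)}=\emptyset$, because $|A|\le s/2$.

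Next we count the possible sets $A^{(k)}$. At the first level with $A^{(k)}=\emptyset$ we have $2^k\le Cb$, and the cube containing $j$ contains an edge of $\partial A$. By the second fact, some walk of length at most $Cb$ starts at $j$ and visits all edges of $\partial A$.

For each separated pair of cubes, choose an endpoint of an edge of $\partial A$ inside their union. This point determines the pair up to $2D$ choices, and the pairs determine $A^{(k)}$ up to complementation. Listed along the walk, the chosen points have successive displacements of total length at most $Cb$. For $N_k\ge1$ there are at most $(Cb/N_k)^{DN_k}$ such lists. Hence, for fixed $j,b,k$, the pair $(A^{(k)},A^{(k+1)})$ takes at most

$$\exp\big(C(k+1)\,b\,2^{-k(D-1)}\big)$$

values.

Put $w_k=2^{-k/4}/7$ for $D=3$ and $w_k=1/h$ for $D=2$, so that $\sum_{k<h}w_k\le1$. If $Z_A\ge2Kb$, then $Z_{A^{(k)}}-Z_{A^{(k+1)}}\ge Kbw_k$ for some $k<h$ with $N_k\ge1$. By (14),

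$$\mathbb P(j\text{ is bad})\le\sum_b\ \sum_{k<h:\,N_k\ge1}\exp\Big(C(k+1)b\,2^{-k(D-1)}-cK^2w_k^2\,b\,2^{-k}\Big).$$

For large $K_0$, the negative term dominates in both dimensions.

- For $D=3$, the condition $N_k\ge1$ means $4^k\le Cb$. The sum is then at most $\sum_bC\log(2b)\exp(-cK_0^2b^{1/4})$.
- For $D=2$, there are at most $2h4^h$ terms, each at most $\exp(-cK_0^2h)$.

Thus for any $\vartheta>0$ we can choose $K_0$, independently of $h$, such that each node is bad with probability at most $\vartheta^4$.

*Step 3: the value function.* Let $\Phi_\pm$ be the maximum in (13) over those $u\in\{\pm1\}^s$ that differ from the constant $\pm1$ in at most $\vartheta^2s$ entries. By Steps 1 and 2 and Markov's inequality, $Y=\Phi-\max\{\Phi_+,\Phi_-\}$ vanishes with probability at least $1-\vartheta^2$.

We use the Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ on $[-1,1]^s$. We have $|\nabla Y|\le2\sqrt s$, and $\nabla Y=0$ almost everywhere on $\{Y=0\}$. Hence $\operatorname{Var}Y\le4\vartheta^2s$.

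The functions $\Phi_\pm\mp\Sigma$ are maxima of affine functions with gradients of norm at most $2\vartheta\sqrt s$. So their variances are also at most $4\vartheta^2s$. Their means agree, since $\Phi_-(x)=\Phi_+(-x)$. It follows that

$$\Phi=\text{const}+|\Sigma|+\mathcal E,\qquad\|\mathcal E\|\le6\vartheta\sqrt s .$$

For small $\vartheta$, Lemma 16 gives $\|V-\Psi\|^2\ge c\,\eta^2s$. ∎

**Remark 17.** Consider (13) on any connected graph, with one input per node, $\eta=1$, and weight $1$ on every edge. For $\|x\|_1<1$ a constant input is optimal, so $V=-|\Sigma|$. At the point with $x_i=-1/4$, $x_j=1/2$, and all other substates zero, we obtain $|\delta_{ij}|=2$, whatever the distance between $i$ and $j$. Thus pointwise decay of sensitivity does not follow from Assumptions 1 and 2, even on a chain.

## VII. Conclusion

For independent initial states and bounded interactions, planarity and bounded degree suffice for mean-square separable approximations whose order does not depend on the number of subsystems. In terms of cut profiles, the threshold for this conclusion is $\sqrt{r\log\log r}$. On the cubic lattice, an additional hypothesis is unavoidable. For semiconcave value functions on chains and uniformly distributed states, the gradient localizes as well.

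The doubly logarithmic rates establish independence of the dimension but do not give practical cluster sizes. On the square lattice, the optimal rate lies between $(\log r)^{-3}$ and $1/\log\log r$ and remains undetermined. We have also not determined whether the condition $\varphi(r)=o(\log\log r)$ for the gradient is sharp, or whether the decentralized feedback of Remark 14 is stabilizing.
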